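\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\PP}{\mathsf{P}}
\DeclareMathOperator{\inter}{int}

\begin{document}

\title[Time parallelism for reaction--diffusion equations]
{Time Parallelism Without Dissipativity: Polylogarithmic Depth for Fisher--KPP and $\PP$-Hardness for Forced Allen--Cahn in Two Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
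The nonlinear convergence theory of Exp-ParaDiag assumes a dissipative reaction term. The Fisher and Allen--Cahn equations, on which the method is tested, violate this assumption. We show that they lie on opposite sides of a complexity barrier.

Consider the first-order integrating factor scheme with nonnegative propagators, nonnegative data and sources, and a concave polynomial reaction of fixed degree, under the usual solvability restriction on the time step. A nonlinear form of repeated squaring, followed by $\mathcal{O}(\log N_t\log N_x+\log\log(1/\varepsilon))$ all-at-once Newton steps, gives every unknown to relative accuracy $\varepsilon$. The coefficients may vary arbitrarily in space and time. The parallel time is polylogarithmic; the work is polynomial but far from linear.

In contrast, the two-dimensional Allen--Cahn equation simulates any given cellular automaton in real time, under a suitable smooth space-time periodic source of arbitrarily small amplitude. For one fixed source, computing a value of the solution to within $1/2$ is $\PP$-hard, the input being the square domain, the initial datum and the final time. This holds for the PDE and for the scheme on fine meshes, and excludes polylogarithmic parallel time with polynomial work unless $\PP=\NC$.
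\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Reaction--diffusion equations describe invasion fronts and phase separation over long time intervals, and their simulation is a standard target of parallel-in-time (PinT) methods; see the surveys \cite{Gander50,GWZ}. A linear scheme with $N_t$ steps can be evaluated in $\mathcal{O}(\log N_t)$ parallel stages, by prefix products \cite{LF} or, for constant coefficients, by diagonalization in time. For nonlinear problems, ParaDiag methods use a Jacobian averaged over time \cite{GH} and a periodic-like initial condition \cite{GW}. Wu and Zhou \cite{WZ} observe that such a modified Newton iteration fails for the Allen--Cahn equation once the nonlinearity is strong. Newton's method with exact time-parallel linear solves is used in \cite{YP}, and its conditioning is related to the largest Lyapunov exponent in \cite{Gonzalez}. Linear convergence of parareal for semilinear equations is proved in \cite{LLWZ}; that method retains a sequential coarse sweep.

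Our starting point is the Exp-ParaDiag method of Garai and Chamakuri \cite{GC}. For $u_t=\mathcal{L}u+\mathcal{N}(u)$ with $N_x$ spatial unknowns, they parallelize the integrating factor scheme
\begin{equation}\label{scheme}
\bu_n=A_n\bu_{n-1}+\Delta t\,\mathcal{N}_n(\bu_n),\qquad n=1,\dots,N_t,
\end{equation}
in which $A_n=\exp(\Delta t\mathcal{L}_h)$. Their convergence theorem assumes the dissipativity condition
\begin{equation}\label{osl}
\langle\mathcal{N}(\bx)-\mathcal{N}(\by),\bx-\by\rangle\le-M\|\bx-\by\|^2 .
\end{equation}
Their experiments include the Fisher equation and the forced Allen--Cahn equation,
\[
\mathcal{N}(u)=u-u^2,\qquad\qquad \mathcal{N}(u)=u-u^3+s(x,t).
\]
Neither satisfies \eqref{osl} with $M\ge0$, and in both a perturbation can grow like $e^T$ over a window of length $T$. This raises a question that does not depend on any particular method: can these equations be parallelized over long windows at all?

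We use the standard formulation of this question \cite{GHR}. A problem is in $\NC$ if it can be solved in polylogarithmic time on polynomially many processors, counting bit operations. It is $\PP$-hard if every polynomial-time decision problem reduces to it in logarithmic space. A $\PP$-hard problem is not in $\NC$ unless $\PP=\NC$, which is generally believed to be false. The numbers $N_x$ and $N_t$ count towards the input size.

The two equations receive opposite answers.

\emph{Concave reactions can be parallelized.} Let $A_n$ and $\bu_0$ be nonnegative. Let the reaction be a polynomial of fixed degree, concave on $[0,\infty)$, with $\mathcal{N}(0)\ge0$ and $\Delta t\,\mathcal{N}'(0)<1$. Then \eqref{scheme} can be solved in $\NC$ to any number of correct digits (Theorems \ref{thm_newton} and \ref{thm_nc}). The coefficients may depend arbitrarily on space and time, and the number of Newton steps is independent of their size. The main idea is a superposition principle. A sum of solutions is an approximate solution whose only error lies in the carrying capacity, and such errors do not accumulate in time.

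\emph{The forced Allen--Cahn equation in two dimensions cannot be parallelized, unless $\PP=\NC$.} There is a fixed smooth periodic source, of amplitude as small as we wish, for which approximating one value of the solution is $\PP$-hard (Theorems \ref{thm_sim} and \ref{thm_hard}). The size of the square is part of the input; equivalently, the diffusion coefficient on the unit square is. The hard instances are resolved by a fixed mesh and tolerate errors of fixed size in the source.

For the cubic reactions $g+ru-bu^2-u^3$ with nonnegative data and source $g$, the two results meet exactly at $b=0$ (Corollary \ref{cor_cubic}).

Several ingredients are classical. Tabulating propagators on subintervals goes back to Nievergelt \cite{Nievergelt}. A table over all initial values has size exponential in $N_x$; here superposition reduces it to point sources. Monotone convergence of Newton's method for convex systems is treated in \cite{OR}, and rates for monotone polynomial systems are obtained in \cite{EKL,ESY}. On the negative side, Kung \cite{Kung} proved that exact evaluation of a nonlinear rational recurrence admits only a constant speed-up, which does not restrict approximation. Moore \cite{Moore} proved $\PP$-completeness of majority-vote lattice dynamics in three or more dimensions. Cellular automata have been emulated by reaction--diffusion networks with many species \cite{SS}, and complicated dynamics have been realized in scalar equations with specially designed nonlinearities \cite{Polacik}. Our barriers are of the type introduced by Fife and McLeod \cite{FM}, and we describe phases by open sets following Barles and Souganidis \cite{BS}. We know of no earlier polylogarithmic bound for the Fisher equation on long windows, and of no earlier hardness result for the Allen--Cahn PDE.

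Section \ref{concave} formulates and analyzes the algorithm for concave reactions. Section \ref{phases} establishes three rules for the motion of Allen--Cahn phases. Section \ref{hard} builds logical operations from these rules and proves the hardness results.

\section{Formulation and Convergence for Concave Reactions}\label{concave}

Inequalities, products and scalar functions of vectors are understood componentwise. We fix $p\ge2$ and assume the following about \eqref{scheme}.
\begin{itemize}
\item[(H1)] The matrices $A_n$ and the vector $\bu_0$ have nonnegative entries.
\item[(H2)] The map $\mathcal{N}_n$ acts on component $i$ by a polynomial $\mathcal{N}_{n,i}$ of degree at most $p$. This polynomial is concave on $[0,\infty)$, with $\mathcal{N}_{n,i}(0)\ge0$ and $\Delta t\,\mathcal{N}_{n,i}'(0)<1$.
\end{itemize}
The matrix $\exp(\Delta t\mathcal{L}_h)$ is nonnegative whenever the off-diagonal entries of $\mathcal{L}_h$ are. This covers the centered difference Laplacian with the usual boundary conditions, as well as upwind advection. For the Fisher equation, (H2) only asks that $\Delta t<1$.

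Dividing row $i$ of \eqref{scheme} by $1-\Delta t\,\mathcal{N}_{n,i}'(0)$ gives
\[
\bu_n+a_n(\bu_n)=B_n\bu_{n-1}+\mathbf{g}_n,\qquad B_n\ge0,\quad\mathbf{g}_n\ge0 .
\]
Each polynomial $a_{n,i}$ is convex on $[0,\infty)$, with $a_{n,i}(0)=a_{n,i}'(0)=0$. We absorb $\mathbf{g}_n$ into $B_n$ by appending an unknown that is constantly $1$, so that the dimension becomes $m=N_x+1$. By appending identity steps we arrange $N_t=2^J$. The unique nonnegative solution then satisfies
\begin{equation}\label{normal}
\bu_n+a_n(\bu_n)=B_n\bu_{n-1},\qquad\text{that is,}\qquad \bu_n=\Phi_n(\bu_{n-1}):=\varphi_n(B_n\bu_{n-1}).
\end{equation}
Here $\varphi_{n,i}$ is the inverse of $y\mapsto y+a_{n,i}(y)$ on $[0,\infty)$. It is increasing and concave, and $0\le\varphi_{n,i}(z)\le z$. Hence $\Phi_n$ is order preserving and concave on $[0,\infty)^m$, and
\begin{equation}\label{subadd}
\Phi_n(\bx+\by)\le\Phi_n(\bx)+\Phi_n(\by),\qquad \Phi_n(\lambda\bx)\le\lambda\Phi_n(\bx)\quad(\lambda\ge1).
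\end{equation}

\subsection{Superposition of trajectories}
Put $\gamma=1+1/N_t$. This factor will absorb rounding errors.

\begin{definition}
Let $K\ge1$. A sequence of nonnegative vectors $\bv_{n_0},\dots,\bv_{n_1}$ is a \emph{$K$-trajectory} if
\begin{equation}\label{Ktraj}
\Phi_n(\bv_{n-1})\le\bv_n\le\gamma K\,\Phi_n(\bv_{n-1}/K),\qquad n_0<n\le n_1 .
\end{equation}
\end{definition}

For the Fisher equation, $K\Phi_n(\cdot/K)$ is the time step with the carrying capacity multiplied by $K$. By \eqref{subadd}, a $K$-trajectory is also a $K'$-trajectory for every $K'\ge K$. Since \eqref{Ktraj} involves one step at a time, two $K$-trajectories on adjacent windows that agree at the common time form a $K$-trajectory, with the \emph{same} $K$.

\begin{lemma}\label{lem_super}
Let $\bv^1,\dots,\bv^r$ be $K$-trajectories on one window, and let $\lambda_1,\dots,\lambda_r\ge1$ have sum $\lambda$. Then $\bv=\sum_i\lambda_i\bv^i$ is a $\lambda K$-trajectory.
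\end{lemma}
\begin{proof}
By \eqref{subadd}, $\Phi_n(\bv_{n-1})\le\sum_i\lambda_i\Phi_n(\bv^i_{n-1})\le\bv_n$. By concavity,
\[
\bv_n\le\gamma\lambda K\sum_i\frac{\lambda_i}{\lambda}\,\Phi_n\Big(\frac{\bv^i_{n-1}}{K}\Big)\le\gamma\lambda K\,\Phi_n\Big(\frac{\bv_{n-1}}{\lambda K}\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem_shadow}
A $K$-trajectory on $[0,N_t]$ with $\bv_0=\bu_0$ satisfies $\bu_n\le\bv_n\le3K\bu_n$ for all $n$.
\end{lemma}
\begin{proof}
The lower bound follows by induction, because $\Phi_n$ preserves order. If $\bv_{n-1}\le K\gamma^{n-1}\bu_{n-1}$, then \eqref{Ktraj} and \eqref{subadd} give
\[
\bv_n\le\gamma K\,\Phi_n(\gamma^{n-1}\bu_{n-1})\le K\gamma^n\bu_n .
\]
Finally, $\gamma^{N_t}<3$.
\end{proof}

\subsection{A coarse solution by repeated squaring}
Choose an integer $E$ such that $2m\le2^E$, $1+a_{n,i}(1)\le2^E$, and all nonzero entries of $\bu_0$ and of the $B_n$ lie in $[2^{-E},2^E]$. Put $R_n=(2n+1)E$. A nonnegative vector is \emph{in range at time $n$} if its nonzero components lie in $[2^{-R_n},2^{R_n}]$.

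A $K$-trajectory that starts in range stays in range. Indeed, convexity gives $a_{n,i}(y)\le a_{n,i}(1)y$ on $[0,1]$, so $\varphi_{n,i}(z)\ge2^{-E}\min\{z,1\}$. Thus \eqref{Ktraj} implies
\[
2^{-E}\min\{B_n\bv_{n-1},1\}\le\bv_n\le2B_n\bv_{n-1},
\]
and the claim follows by induction.

For every dyadic window $[n_0,n_1]$ of length $2^j$ we build a \emph{table}. For each $1\le i\le m$ and each integer $|k|\le R_{n_0}$, it contains a $(2m)^j$-trajectory $\bv^{i,k}$ on the window that starts from the point source $2^k\mathbf{e}_i$.

Given $\bx$ in range at time $n_0$, write its nonzero components as $x_i=\lambda_i2^{k_i}$ with $1\le\lambda_i<2$. The \emph{lookup} of $\bx$ is the sequence
\begin{equation}\label{lookup}
\sum_{i:\,x_i>0}\lambda_i\,\bv^{i,k_i}.
\end{equation}
It starts exactly at $\bx$, and by Lemma \ref{lem_super} it is a $(2m)^{j+1}$-trajectory. (For $\bx=0$ it is the zero trajectory.) The tables are computed as follows.
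\begin{itemize}
\item[] \textbf{Step-(a).} For windows of length one, round each component of $\Phi_{n_1}(2^k\mathbf{e}_i)$ upwards to a binary floating-point number with $J+1$ significant bits. The relative error is at most $1/N_t$, so this gives a $1$-trajectory.
\item[] \textbf{Step-(b).} For $j=0,\dots,J-1$, merge pairs of windows of length $2^j$. Each entry of the left table is continued by looking up its final value in the right table. The result is a $(2m)^{j+1}$-trajectory.
\item[] \textbf{Step-(c).} Look up $\bu_0$ in the table of $[0,N_t]$, and call the result $\bv^0$.
\end{itemize}

\begin{lemma}\label{lem_coarse}
The coarse solution satisfies $\bu\le\bv^0\le3(2m)^{J+1}\bu$. It is computed with $\mathcal{O}(m^3N_t^2E\log(N_tE))$ arithmetic operations, in depth $\mathcal{O}((J+1)\log(mN_tE))$.
\end{lemma}
\begin{proof}
The estimate follows from Lemma \ref{lem_shadow}. In Step-(a) we need, for a given $z>0$, the smallest floating-point number $y$ in range with $y+a_{n,i}(y)\ge z$. Bisection finds it with $\mathcal{O}(\log(N_tE))$ evaluations. The exponents $k_i$ in \eqref{lookup} are found in the same way. The tables of one level hold $\mathcal{O}(m^2N_t^2E)$ numbers. Each is copied or is a sum of at most $m$ products, and all of them can be computed simultaneously.
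\end{proof}

\subsection{Convergence of the Newton iteration}
One Newton step $\bv\mapsto\bv^+$ for the all-at-once system \eqref{normal} is the linear recurrence
\begin{equation}\label{newton}
\big(1+a_n'(\bv_n)\big)\bv^+_n-B_n\bv^+_{n-1}=\bv_n\,a_n'(\bv_n)-a_n(\bv_n),\qquad\bv_0^+=\bu_0 .
\end{equation}

\begin{lemma}\label{lem_newton}
Let $c=p^{-4}$, and suppose that $\theta\bv\le\bu\le\bv$ with $0<\theta\le1$. Then $\theta^+\bv^+\le\bu\le\bv^+$, where
\[
\theta^+=\begin{cases}(1+c/2)\,\theta,&\theta\le1-c,\\[2pt] 1-(1-\theta)^2/(2c),&\theta>1-c.\end{cases}
\]
For $p=2$ one may take $\theta^+=1-(1-\theta)^2$.
\end{lemma}
\begin{proof}
Fix a time level and a component, and drop the indices. Put $I(y)=y\,a'(v)-a(y)$. On $[0,v]$ this function is concave and nondecreasing, with $I(0)=0$ and $I'(v)=0$. The right-hand side of \eqref{newton} is $I(v)$. By \eqref{normal}, $\bu$ satisfies the same linear recurrence with right-hand side $I(u)$. The solution of this recurrence depends linearly, with nonnegative coefficients, on the initial value and the right-hand sides. Since $\theta^+\le1$ and $\bu_0\ge0$, it suffices to prove
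\[
\theta^+I(v)\le I(u)\le I(v).
\]

The upper bound holds by monotonicity, and there is nothing more to prove if $I(v)=0$. Otherwise let $F(y)=I(yv)/I(v)$. As $I(u)\ge I(\theta v)$, we must show $F(\theta)\ge\theta^+$. The polynomial $F$ has degree at most $p$. It is concave and nondecreasing on $[0,1]$, with $F(0)=0$, $F(1)=1$ and $F'(1)=0$. For $p=2$ this forces $F(y)=1-(1-y)^2$.

In general we use Markov's inequality: if a polynomial of degree at most $p$ maps $[0,1]$ into an interval of length $\lambda$, its derivative is bounded there by $p^2\lambda$. This gives $0\le F'\le p^2$, and then $|F''|\le p^4$. Therefore $F(y)\ge1-(1-y)^2/(2c)$ on $[0,1]$. In particular,
\[
F(1-c)\ge1-c/2\ge(1+c/2)(1-c).
\]
Concavity now yields $F(y)\ge(1+c/2)y$ for $y\le1-c$.
\end{proof}

\begin{theorem}\label{thm_newton}
Assume \textup{(H1)} and \textup{(H2)}, and let $0<\varepsilon\le1/4$. The Newton iterates $\bv^k$ started from the coarse solution $\bv^0$ satisfy
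\[
(1-\varepsilon)\,\bv^k_n\le\bu_n\le\bv^k_n,\qquad n=1,\dots,N_t,
\]
for all $k\ge C_p\big((J+1)\log_2(2m)+\log_2\log_2(1/\varepsilon)\big)$, where $C_p$ depends only on $p$. For $p=2$ it suffices that
\[
k\ge(J+1)\log_2(2m)+\log_2\big(3\ln(1/\varepsilon)\big).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem_coarse} we can apply Lemma \ref{lem_newton} repeatedly, starting from $\theta_0=\frac13(2m)^{-J-1}$. After $\mathcal{O}(c^{-1}\log(1/\theta_0))$ steps we have $\theta>1-c$. From then on, the number $\omega=(1-\theta)/(2c)<1/2$ is squared in each step. For $p=2$ we have $1-\theta_k=(1-\theta_0)^{2^k}\le\exp(-2^k\theta_0)$.
\end{proof}

\subsection{Parallel complexity}

\begin{theorem}\label{thm_nc}
Fix $p$. Given rational data satisfying \textup{(H1)} and \textup{(H2)}, and $\varepsilon=2^{-d}$ with $d$ in unary, all components of the nonnegative solution of \eqref{scheme} can be computed to relative accuracy $\varepsilon$ in $\NC$.

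The same holds when $A_n=\exp(\Delta t\mathcal{L}_h)$ is specified by a rational matrix $\mathcal{L}_h$ with nonnegative off-diagonal entries, provided that $\|\Delta t\mathcal{L}_h\|_\infty$ is polynomially bounded in the input size.
\end{theorem}
\begin{proof}
We use that integer arithmetic and iterated products of integer matrices are in $\NC$ \cite{Cook}. The number $E$ can be taken polynomial in the input size.

We carry out Steps (b) and (c) exactly. Table entries are dyadic rationals bounded by $2^{R}$, where $R=R_{N_t}$. If the entries of one level have at most $D$ bits after the point, those of the next level have at most $2D+R$. There are $J+1$ levels, so all lengths are polynomial.

Each Newton step is a recurrence of affine maps. Its solution consists of prefix products of rational matrices of size $m+1$, which we compute exactly after passing to a common denominator. We then round every component upwards to a floating-point number, with relative error at most $\nu=\min\{\varepsilon/2,c/8\}$. This keeps the lengths polynomial and replaces $\theta^+$ by $\theta^+/(1+\nu)$.

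While $\theta\le1-c$, the number $\theta$ still grows by the factor $1+c/4$ in each step. Afterwards $\omega^+\le\omega^2+\nu/(2c)$. One step gives $2\omega\le5/8$, and subsequently $2\omega^+\le\max\{(2\omega)^2,2\nu/c\}$. After $\mathcal{O}(1+\log d)$ further steps, $1-\theta\le2\nu\le\varepsilon$. The algorithm thus consists of polylogarithmically many $\NC$ computations on data of polynomial size.

For the second statement, let $\mu=\lceil\|\Delta t\mathcal{L}_h\|_\infty\rceil$ and write
\[
A=\exp(\Delta t\mathcal{L}_h)=e^{-\mu}\sum_{k\ge0}\frac{(\Delta t\mathcal{L}_h+\mu I)^k}{k!}.
\]
All terms are nonnegative. A nonzero entry receives a contribution from some $k<N_x$, so its logarithm is polynomially bounded. Polynomially many terms of this series and of that for $e^\mu$ therefore give, in $\NC$, a rational matrix $\widetilde A$ with $A\le\widetilde A\le(1+\varepsilon/N_t)A$. By \eqref{subadd}, replacing $A$ by $\widetilde A$ multiplies each component of $\bu_n$ by a factor between $1$ and $(1+\varepsilon/N_t)^n\le e^\varepsilon$. Increasing $d$ by a constant completes the proof.
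\end{proof}

\begin{remark}
Theorem \ref{thm_nc} covers the heterogeneous Fisher equation
\[
u_t=\mathcal{L}u+r(x,t)u-b(x,t)u^2+g(x,t),\qquad b,\,g,\,u_0\ge0,
\]
and the Allen--Cahn equation with $u_0\ge0$ and $s\ge0$. It is a bound on depth, and we do not propose the algorithm for practical use. The work is cubic in $N_x$, and the systems \eqref{newton} have time-dependent coefficients, so they are not diagonalized by the FFT.
\end{remark}

\section{Motion of Phases in the Allen--Cahn Setting}\label{phases}

Let $f(u)=u-u^3$. On the whole plane we consider
\begin{equation}\label{ac}
u_t=\Delta u+f(u)+\tilde s(x,t)
\end{equation}
and, with the five-point Laplacian $\Delta_h$ on $h\Z^2$, the corresponding scheme
\begin{equation}\label{acd}
\bu_n=e^{\Delta t\Delta_h}\bu_{n-1}+\Delta t\,\big(f(\bu_n)+\tilde s(\cdot,n\Delta t)\big).
\end{equation}
Fix $0<\eta\le1/30$ with $1/\eta\in\mathbb{N}$. By an \emph{admissible solution} we mean a bounded mild solution of \eqref{ac}, or a solution of \eqref{acd}, with
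\[
|u(\cdot,0)|\le1+\eta,\qquad|\tilde s|\le1.55\,\eta .
\]
For \eqref{acd} we also require that $1/h$ and $1/\Delta t$ be integers and that $h,\Delta t\le h_0$. The constant $h_0$ depends only on $\eta$ and is fixed in the proof of Lemma \ref{lem_move}. Statements about discrete solutions refer to grid points. If $u$ is admissible, so is $-u$, with forcing $-\tilde s$.

\subsection{Comparison in the continuous and discrete settings}

\begin{lemma}\label{lem_comp}
For every $C$ there is $h_0=h_0(C,\eta)<1$ with the following property. Let $t_0<t_1$ be nonnegative integers. Let $w$ be smooth on $\R^2\times[t_0,t_1]$, with all derivatives of order at most four bounded by $C$, and suppose that
\begin{equation}\label{sub}
w_t-\Delta w-f(w)-\tilde s\le-\eta/10 .
\end{equation}
If an admissible solution satisfies $u\ge w$ at time $t_0$, then $u\ge w$ on $[t_0,t_1]$.
\end{lemma}
\begin{proof}
For \eqref{ac} this is the parabolic comparison principle. For \eqref{acd}, the operator $A=e^{\Delta t\Delta_h}$ is nonnegative and nonexpansive in the maximum norm. Hence
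\[
\|Aw-w-\Delta t\,\Delta_hw\|_\infty\le\tfrac12\Delta t^2\|\Delta_h^2w\|_\infty .
\]
With $w_n=w(\cdot,n\Delta t)$, Taylor expansion and \eqref{sub} give
\[
w_n-\Delta tf(w_n)-Aw_{n-1}-\Delta t\,\tilde s(\cdot,n\Delta t)\le\Delta t\big(-\eta/10+C'(\Delta t+h^2)\big),
\]
where $C'$ depends only on $C$. The right-hand side is negative if $h_0$ is small. Since $y\mapsto y-\Delta tf(y)$ is increasing, induction on $n$ finishes the proof.
\end{proof}

The profile $Q(\xi)=\tanh(\xi/\sqrt2)$ satisfies $Q'=(1-Q^2)/\sqrt2$ and $Q''+f(Q)=0$. For every real $V$,
\begin{align}
VQ'-Q''-f(Q-\eta)&=\Big(\frac{V}{\sqrt2}+3\eta\Big)(1-Q^2)-2\eta+3\eta^2Q-\eta^3\notag\\
&\le\Big(\frac{V}{\sqrt2}+3\eta\Big)(1-Q^2)-1.9\,\eta.\label{profile}
\end{align}
Letting $\xi\to\pm\infty$, we see that the constants $\pm1-\eta$ satisfy \eqref{sub}. In particular, admissible solutions obey $|u|\le1+\eta$ at all times.

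The right-hand side of \eqref{profile} is at most $1.28\,\eta$ if $V\le\eta/4$, and at most $-1.9\,\eta$ if $V\le-5\eta$. Choose a smooth $q:\R\to[-1,1]$, close to $Q$ in $C^2(\R)$, with $q(\xi)=\pm1$ for $\pm\xi\ge\xi_0$. If $q$ is close enough to $Q$, then
\begin{equation}\label{cases}
Vq'-q''-f(q-\eta)-\tilde s\le-0.15\,\eta
\quad\text{if}\quad
\begin{cases}-2\le V\le\eta/4\ \text{ and }\ \tilde s\ge1.45\,\eta,&\text{or}\\ -2\le V\le-5\eta\ \text{ and }\ \tilde s\ge-1.55\,\eta.\end{cases}
\end{equation}

\subsection{Programs and phases}
Let $\Lambda$ be an even positive integer. A \emph{stage} is a pair $(G,\Theta)$. Here $\Theta$ is a positive integer, and $G\subset\R^2$ is a $\Lambda\Z^2$-periodic, locally finite, disjoint union of compact connected domains with smooth boundary. The \emph{favorable zones} of the stage are the open sets
\[
Z_+=\inter G,\qquad Z_-=\R^2\setminus G .
\]
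A \emph{program} is a finite list of stages.

For $1/\delta\in\mathbb{N}$ we introduce the macroscopic variables
\[
X=\delta x,\qquad\tau=\delta\eta t/4 .
\]
A program defines a source $s_\delta$ as follows. The stages run in order, each for macroscopic time $\Theta$, and are repeated periodically for all $t\in\R$, with one repetition starting at $t=0$. During a stage the source equals $\frac32\eta$ for $X\in G$ and $-\frac32\eta$ otherwise. We convolve this function with a nonnegative mollifier supported in the unit ball of the variables $(x,t)$. The result $s_\delta$ is smooth and $|s_\delta|\le\frac32\eta$. It has integer periods $\ell=\Lambda/\delta$ in space and $T_0$ in time, and every stage begins at an integer time $t$.

Fix a program and a sequence $\delta_j\to0$. Let $u_j$ be admissible solutions whose forcings satisfy
\begin{equation}\label{close}
|\tilde s_j-s_{\delta_j}|\le\eta/20\quad\text{for }|X|\le r_j,\qquad r_j\to\infty .
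\end{equation}
At the beginning or the end of a stage, let $P_\pm$ be the set of points $X$ that have a neighborhood on which $\pm u_j\ge1-\eta$ for all large $j$. These sets are open, and the inequality holds on any compact subset for all large $j$.

\begin{lemma}\label{lem_move}
Fix a stage and a sign. Let $D(\tau)$, $0\le\tau\le\Theta$, be a smooth family of compact domains with smooth boundary, whose outward normal velocity lies in $[-20,1]$. Suppose that either $\partial D(\tau)\subset Z_\pm$ for all $\tau$, or the velocity is identically $-20$. If $D(0)\subset P_\pm$ at the beginning of the stage, then $\inter D(\Theta)\subset P_\pm$ at its end.
\end{lemma}
\begin{proof}
By symmetry we treat the sign $+$. Let $d(X,\tau)$ be the signed distance to $\partial D(\tau)$, positive inside. Choose a smooth function $\zeta(t)$ with $0\le\zeta\le4$ and $0\le\zeta'\le1$, such that $\zeta'=1$ during the first and the last unit of time $t$ of the stage. Its derivatives of order at most four can be bounded by an absolute constant. With $\delta=\delta_j$, put
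\[
w=q(\xi)-\eta,\qquad\xi=d(\delta x,\tau)/\delta-\zeta(t).
\]
Outside the layer $|\xi|\le\xi_0$, the function $w$ is locally equal to $1-\eta$ or $-1-\eta$, so \eqref{sub} holds there.

The layer lies within macroscopic distance $\mathcal{O}(\delta)$ of $\partial D(\tau)$. There $d$ is smooth, $|\nabla_Xd|=1$, and $\partial_\tau d$ is the normal velocity at the nearest boundary point. The derivatives of $d/\delta$ of orders two to four with respect to $(x,t)$ are $\mathcal{O}(\delta)$. Thus, for large $j$, the derivatives of $w$ up to order four are bounded by a constant $C$ that depends only on $q$. We take $h_0$ from Lemma \ref{lem_comp} for this $C$. In the layer,
\[
w_t-\Delta w-f(w)=Vq'-q''-f(q-\eta)+\mathcal{O}(\delta),\qquad V=\tfrac{\eta}{4}\,\partial_\tau d-\zeta'\in[-2,\eta/4].
\]
If the velocity is $-20$, or if $t$ lies in the first or last unit of the stage, then $V\le-5\eta$. In the remaining case $s_\delta=\frac32\eta$ throughout the layer for large $j$, so $\tilde s_j\ge1.45\,\eta$ there by \eqref{close}. In all cases \eqref{cases} gives \eqref{sub} for large $j$.

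At the beginning of the stage, $w\le1-\eta$ everywhere and $w=-1-\eta$ outside an $\mathcal{O}(\delta)$-neighborhood of $D(0)$. Hence $w\le u_j$ for large $j$, and Lemma \ref{lem_comp} applies. At the end of the stage, $w=1-\eta$ on any given compact subset of $\inter D(\Theta)$ for large $j$.
\end{proof}

\begin{lemma}\label{lem_rules}
The following rules hold for each stage and each sign. Hypotheses refer to the beginning of the stage and conclusions to its end.
\begin{itemize}
\item[(R1)] \emph{Holding.} If $D\subset P_\pm$ is a compact domain with smooth boundary $\partial D\subset Z_\pm$, then $\inter D\subset P_\pm$.
\item[(R2)] \emph{Spreading.} If $X$ is joined to a point of $P_\pm$ by a smooth, possibly constant, path in $Z_\pm$ of length less than $\Theta$, then $X\in P_\pm$.
\item[(R3)] \emph{Finite speed.} If $\Theta=1$ and the closed disc of radius $25$ about $X$ lies in $P_\pm$, then $X\in P_\pm$.
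\end{itemize}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem_move} to $D(\tau)=D$ for (R1), to a small disc moving along the path with speed at most one for (R2), and to the disc of radius $25-20\tau$ for (R3).
\end{proof}

\section{Simulation of Cellular Automata and Hardness}\label{hard}

Let $\mathcal{F}$ be a cellular automaton on $\Z^2$ with finite alphabet $\Sigma$, in which the new symbol of a cell depends on that cell and its four neighbors.

\subsection{Logical operations}
We tile the plane by the squares $\Lambda z+[-\Lambda/2,\Lambda/2]^2$, $z\in\Z^2$. Every tile carries the same finite set of \emph{registers}. These are closed discs of radius $2$ with integer centers, the centers being at distance at least $10$ from each other and from the boundary of the tile. Relative to the center of the tile, the registers are:
\begin{itemize}
\item two \emph{gate} registers, centered at $(0,0)$ and $(60,0)$;
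\item four \emph{ports}, centered at $(\pm(\Lambda/2-10),0)$ and $(0,\pm(\Lambda/2-10))$;
\item one \emph{state} register with center $X_\alpha$ for each $\alpha\in\Sigma$, and as many scratch registers as are needed below.
\end{itemize}
Apart from the gate registers, all centers have distance at least $100$ from the center of the tile. Such a layout exists for large $\Lambda$.

Given a bit for every register, we say that the phases are \emph{clean} if $P_+$ contains the interiors of the registers with bit $1$, and $P_-$ contains the complement of the union of these registers.

\begin{lemma}\label{lem_gates}
Each of the following operations is performed, in all tiles at once, by a fixed list of stages that takes clean phases to clean phases and leaves all other bits unchanged:
\begin{itemize}
\item[(i)] set a given register to $0$;
\item[(ii)] replace the bits of two given registers of a tile, or of two facing ports of adjacent tiles, by their disjunction;
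\item[(iii)] replace the bits of the two gate registers by their conjunction.
\end{itemize}
\end{lemma}
\begin{proof}
For each set $G$ used below, $Z_-$ has one unbounded component. We call it the \emph{sea}; it contains the corners of all tiles. By (R2), the corners stay in $P_-$ throughout. Call a stage \emph{long} if $\Theta$ exceeds the intrinsic diameter of every bounded component of $Z_+$ and $Z_-$, and also the intrinsic distance from every point of the sea to the set of corners. These quantities are bounded, by smoothness and periodicity. By (R2), a long stage has the following effects.
\begin{itemize}
\item[(a)] The sea ends up in $P_-$.
\item[(b)] A bounded component of $Z_\pm$ that meets $P_\pm$ ends up in $P_\pm$.
\end{itemize}
Every stage, long or not, has a third property.
\begin{itemize}
\item[(c)] A component of $G$ that lies in $P_-$ stays in $P_-$. If its interior lies in $P_+$, then its interior stays in $P_+$.
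\end{itemize}
The first part of (c) is (R1), applied to a thin closed neighborhood of the component. The second part is (R2) with constant paths.

Registers that take no part in an operation are always components of $G$, so by (c) they keep their bits. We describe only the other components.

The long stage in which $G$ is the union of all registers is called the \emph{rest stage}. By (a)--(c), it produces clean phases whenever the interior of each register with bit $1$ meets $P_+$ and each register with bit $0$ lies in $P_-$.

(i) Use one long stage in which the given register is omitted from $G$. The register then belongs to the sea, and (a) applies.

(ii) By thickening an arc, choose a closed smooth Jordan domain that contains the two registers and meets no other. For two registers of one tile, take it inside the open tile. For facing ports, take it within distance $3$ of the segment between their centers. Its translates are disjoint. Use one long stage with these domains as components of $G$. If one of the two bits is $1$, the interior of the domain ends up in $P_+$, by (b). Otherwise the domain lies in $P_-$ and stays there, by (c). Finish with a rest stage.

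(iii) We use three stages and then a rest stage.

The first stage is long, with components $\{|X|\le30\}$ and $\{31\le|X|\le90\}$. Each contains exactly one gate register. If that register has bit $1$, the interior of the component ends up in $P_+$. Otherwise the component stays in $P_-$.

The second stage has $\Theta=1$ and the component $\{|X|\le90\}$. If both bits are $1$, then (R2) closes the gap of width one, so that $\{|X|<90\}\subset P_+$. If one of the bits is $0$, the closed disc of radius $25$ about the center of that register lies in $P_-$. By (R3), this center is still in $P_-$ at the end of the stage.

The third stage is long, with the component $\{89\le|X|\le90\}$. If both bits are $1$, then (R1) with $D=\{|X|\le89.5\}$ keeps $\{|X|<89\}$ in $P_+$. Otherwise $\{|X|<89\}$ is a bounded component of $Z_-$ that meets $P_-$, and it ends up in $P_-$ by (b). Both gate registers lie in this disc, so the rest stage completes the operation.
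\end{proof}

Operations (i) and (ii) together copy a bit, within a tile or between adjacent tiles. With scratch registers we can therefore evaluate any fixed formula made of conjunctions and disjunctions of the bits of a tile and its four neighbors.

Represent the symbol $\alpha$ by giving bit $1$ to its state register and bit $0$ to all other registers of the tile. The new bit of $\alpha$ is the disjunction, over all neighborhood patterns that $\mathcal{F}$ maps to $\alpha$, of the conjunction of the five corresponding old bits. We now fix a program that begins with a rest stage, evaluates these formulas, copies the results to the state registers, and clears all other registers.

\subsection{Simulation with a fixed scale}
We say that a function $u$ \emph{displays} $\alpha$ on the tile $z$ if, on that closed tile,
\[
u\ge1-\eta\ \text{ where }|X-\Lambda z-X_\alpha|\le1,\qquad u\le-1+\eta\ \text{ where }|X-\Lambda z-X_\alpha|\ge3 .
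\]

\begin{lemma}\label{lem_period}
There are $\delta$ with $1/\delta\in\mathbb{N}$ and an integer $\rho\ge1$ with the following property. Let $u$ be admissible, $\omega\in\Sigma^{\Z^2}$ and $z\in\Z^2$. Suppose that on every tile $z'$ with $|z'-z|_\infty\le\rho$ we have $|\tilde s-s_\delta|\le\eta/20$ and $u(\cdot,0)$ displays $\omega_{z'}$. Then $u(\cdot,T_0)$ displays $\mathcal{F}(\omega)_z$ on the tile $z$.
\end{lemma}
\begin{proof}
Otherwise, for every $j$ there is a counterexample $(u_j,\omega^j)$ with $\delta=1/j$ and $\rho=j$. By periodicity we may take $z=0$. After passing to a subsequence, each symbol $\omega^j_{z'}$ is eventually equal to some $\omega_{z'}$. Condition \eqref{close} holds, so the preceding results apply to this sequence.

At time $0$, the set $P_+$ contains the open unit discs about the points $\Lambda z'+X_{\omega_{z'}}$. The set $P_-$ contains the complement of the closed discs of radius $3$ about these points. The initial rest stage makes the phases clean. By Lemma \ref{lem_gates}, at the end of the program they are clean and represent $\mathcal{F}(\omega)$.

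Let $\alpha=\mathcal{F}(\omega)_0$, which equals $\mathcal{F}(\omega^j)_0$ for large $j$. The two sets in the definition of displaying $\alpha$ on the tile $0$ are compact subsets of $P_+$ and $P_-$, respectively. So, for large $j$, $u_j$ displays $\alpha$ there after one period. This is a contradiction.
\end{proof}

In what follows, $\Omega$ is a square with integer corners, carrying homogeneous Dirichlet, homogeneous Neumann or periodic boundary conditions. Discrete Neumann conditions are imposed by even reflection.

\begin{theorem}\label{thm_sim}
Let $\mathcal{F}$ be a cellular automaton as above, and let $\sigma>0$. There exist
\begin{itemize}
\item positive integers $\ell,T_0,\rho$ and numbers $h_0,\sigma_0>0$,
\item a smooth source $s$ with $|s|\le\sigma$, of period $\ell$ in $x_1,x_2$ and period $T_0$ in $t$,
\item for each $\alpha\in\Sigma$, an integer point $x_\alpha$ of the square $S=[-\ell/2,\ell/2]^2$ and a smooth function $w_\alpha:S\to[-1,1]$ that equals $-1$ near $\partial S$,
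\end{itemize}
with the following property. Let $\omega\in\Sigma^{\Z^2}$, $z\in\Z^2$ and $k\ge0$. Let $u$ solve \eqref{ac} on $\Omega$, with $|u(\cdot,0)|\le1$ and $|\tilde s-s|\le\sigma_0$. Suppose that, whenever $|z'-z|_\infty\le\rho k$, the square $\ell z'+S$ lies in the interior of $\Omega$ and $u(\ell z'+\cdot\,,0)=w_{\omega_{z'}}$ on $S$. Then
\[
u(\ell z+x_\alpha,kT_0)\ \begin{cases}\ge0.9&\text{if }\mathcal{F}^k(\omega)_z=\alpha,\\ \le-0.9&\text{otherwise.}\end{cases}
\]
The same holds for the scheme \eqref{acd} whenever $h,\Delta t\le h_0$ and $1/h,1/\Delta t\in\mathbb{N}$.
\end{theorem}
\begin{proof}
Choose $\eta$ with $\frac32\eta\le\sigma$. Take $\delta$ and $\rho$ from Lemma \ref{lem_period}, and put $s=s_\delta$, $\sigma_0=\eta/20$ and $x_\alpha=X_\alpha/\delta$. Let $w_\alpha(x)=-1+2\chi(\delta x-X_\alpha)$, where $\chi$ is smooth with values in $[0,1]$, equals $1$ for $|X|\le1$ and vanishes for $|X|\ge3$.

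Extend $u$ and $\tilde s$ to the plane by odd reflection, by even reflection or periodically, according to the boundary condition. Since $f$ is odd, the extension is an admissible solution. By Lemma \ref{lem_period} and induction on $i\le k$, the function $u(\cdot,iT_0)$ displays $\mathcal{F}^i(\omega)_{z'}$ on every tile $z'$ with $|z'-z|_\infty\le\rho(k-i)$. The case $i=k$ gives the assertion, because $1-\eta>0.9$.
\end{proof}

\subsection{Hardness of time parallelization}

\begin{theorem}\label{thm_hard}
For every $\sigma>0$ there is a smooth space-time periodic source $s$ with $|s|\le\sigma$ for which the following problem is $\PP$-hard, under each of the three boundary conditions. The input is a square $\Omega$, an initial datum tiled from a fixed finite set of smooth patterns, a point $x_*$, and a time $T$ in unary. The task is to compute, to within $1/2$, the value $u(x_*,T)$ of the solution of
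\[
u_t=\Delta u+u-u^3+s(x,t).
\]
The same problem is $\PP$-hard for the scheme \eqref{acd}, with the data suitably rounded to rationals, for each fixed pair $h,\Delta t\le h_0$ with $1/h,1/\Delta t\in\mathbb{N}$.
\end{theorem}
\begin{proof}
The circuit value problem is $\PP$-complete \cite{Ladner,GHR}. Fix a one-tape Turing machine that decides it in polynomial time. We may assume that it accepts by idling in a distinguished state, with its head on a blank cell at position $0$. If the state is recorded in the cell under the head, the configurations evolve by a nearest-neighbor rule. Let $\mathcal{F}$ apply this rule to every row of $\Z^2$, let $\alpha$ be the symbol that signals acceptance, and take $s$ from Theorem \ref{thm_sim}.

Given a circuit, let $k$ be the polynomial bound on the running time. Let $\omega$ carry the initial configuration of the machine in every row. Take for $\Omega$ the union of the squares $\ell z+S$ with $|z|_\infty\le\rho k+1$, filled with the patterns $w_{\omega_z}$. Put $x_*=x_\alpha$ and $T=kT_0$. This instance can be written down in logarithmic space. By Theorem \ref{thm_sim}, an approximation of $u(x_*,T)$ to within $1/2$ is positive if and only if the circuit evaluates to true.

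On a fixed mesh, the source and the patterns take finitely many values. We round those of $s$ by at most $\sigma_0$. We round those of $w_\alpha$ within $[-1,1]$, keeping the values $\pm1$, so the displayed symbols do not change. The argument then applies to \eqref{acd}.
\end{proof}

\begin{remark}
Rescaling $\Omega$ to the unit square gives $u_t=\epsilon^2\Delta u+u-u^3+s$, where $1/\epsilon$ is the side of $\Omega$ and the source is rescaled with it. This is the two-dimensional form of the forced test equation in \cite{GC}. Consider any iteration whose starting guess and sweeps are computed in $\NC$, on iterates of polynomial bit length. Unless $\PP=\NC$, it cannot reach accuracy $1/2$ on all these instances in polylogarithmically many sweeps. This includes Newton's method with exact space-time Jacobians, so it is not a defect of Jacobian averaging or of the choice of the circulant parameter.
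\end{remark}

\begin{corollary}\label{cor_cubic}
Let $b$ be rational. On a periodic square in two dimensions, apply \eqref{scheme} to
\[
v_t=\Delta v+g(x,t)+rv-bv^2-v^3,\qquad v(\cdot,0)\ge0,\quad g\ge0,
\]
with rational data, $r\Delta t<1$, and $\Delta t/h^2$ polynomially bounded.
\begin{itemize}
\item[(i)] If $b\ge0$, then for every $r$ the nonnegative solution can be computed to relative accuracy $2^{-d}$, with $d$ in unary, in $\NC$.
\item[(ii)] If $b<0$, then there is an $r$ for which computing the solution to a certain fixed relative accuracy is $\PP$-hard, on meshes for which every implicit step is uniquely solvable.
\end{itemize}
\end{corollary}
\begin{proof}
For $b\ge0$ the reaction is concave on $[0,\infty)$, and Theorem \ref{thm_nc} applies.

For $b<0$, put $\kappa=1+\eta$ and $\lambda=-b/(3\kappa)$. Let $u$ be a periodic instance from Theorem \ref{thm_hard}, with rounded source $\tilde s$, and set $v(x,t)=\lambda\big(u(\lambda x,\lambda^2t)+\kappa\big)$. Then $0\le v\le2\lambda\kappa$. Since $e^{\Delta t\Delta_h}$ preserves constants, $v$ solves the scheme with mesh sizes $h/\lambda$ and $\Delta t/\lambda^2$ and with
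\[
r=\lambda^2(1-3\kappa^2)<0,\qquad g=\lambda^3(\kappa^3-\kappa+\tilde s).
\]
We have $g\ge0$ because $\kappa^3-\kappa\ge2\eta$. The implicit steps are uniquely solvable because those of \eqref{acd} are. Relative accuracy $1/8$ in $v$ determines $u$ to within $1/2$.
\end{proof}

\section{Conclusion}

We have studied the parallel complexity of reaction--diffusion problems that violate the one-sided Lipschitz condition \eqref{osl}. Under (H1) and (H2), superposition of point sources gives a coarse solution that is accurate to a quasi-polynomial factor, and polylogarithmically many Newton steps remove this factor. The exponential instability of the Fisher equation is therefore no obstacle to time parallelism. The weakly forced Allen--Cahn equation in two dimensions can store bits and compute with them in a way that tolerates errors, and this makes its simulation $\PP$-hard. Among the cubic reactions of Corollary \ref{cor_cubic}, concavity is the dividing line.

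Two kinds of question remain open. The algorithm of Section \ref{concave} does far more work than time stepping, and we do not know whether its depth can be reached with nearly linear work. The construction of Section \ref{hard} needs a time-dependent source, and it uses the second space dimension to route signals past each other. It does not settle the unforced Allen--Cahn equation, or the forced equation in one dimension.

\end{document}
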